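# Exploding Gradients in the Responsible Softmax Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Coatney's responsible softmax layer estimates $K$ class weights from a batch of $N$ samples by $C$ steps of the EM algorithm, and backpropagates through those steps. We study how large its derivative can be when the iteration starts from uniform weights.

From the maximum norm on logits to the $\ell_1$ norm on each prediction, ordinary softmax has Lipschitz constant 1. Over all batch sizes and logits, the constant for responsible softmax is exactly $C+1$ for two classes. It is $f_{C+4}-2$ for three classes, where $f_n$ is the Fibonacci sequence, and $2^{C+1}-1$ for $K\ge C+2$. For every fixed $K\ge4$ we find its exact exponential growth rate.

We then bound the derivative by $\exp(O((NC\log K)^{1/3}))$, and construct batches with $K\le C$ and $N=O(C^2/\log C)$ on which it is exponential in $C$. Thus, for $K\le C$, the smallest batch size that permits exponential growth has order $C^2/\log C$. In these examples the logits are $O(\log C)$, the maximum likelihood estimate is unique and interior, and the derivative of the fully converged layer is only $O(N)$.

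# Chapter 1. Introduction

## 1.1 Introduction

This paper studies the worst-case sensitivity of the responsible softmax layer [Coa20]. The layer reweights a softmax by class probabilities obtained from $C$ steps of *dynamic responsibility*, which is the EM iteration for mixture weights. The same iteration is used to adjust classifiers to new class priors [SLD02].

Coatney shows that, for a likelihood matrix of full rank, an interior fixed point depends differentiably on that matrix [Coa20, Theorem 4.3]. He relates the backpropagated derivative to this limit. Since the iteration climbs a concave function, one might hope to strengthen this to a polynomial bound on the derivative at every $C$. We show that no such bound exists.

One line of earlier work concerns derivatives of general iterations. Gilbert [Gil92] proves that they converge near an attracting fixed point. Scieur et al. [SBGP22] identify a transient growth, the *curse of unrolling*, for quadratic objectives. Mehmood, Knoll and Ochs [MKO26] bound the transient by a term of order $C\rho^{C-1}$ for a smooth global contraction with modulus $\rho$. These hypotheses do not cover a general EM trajectory. Boïté et al. [BTD+25] compare ways of differentiating EM and study their accuracy numerically.

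Another line constructs unstable runs of convex optimization methods. Attia and Koren [AK21] do this for accelerated gradient descent. The closest work is that of Vansover-Hager et al. [VSSK26], who obtain exponential sensitivity to initialization for mirror descent with a specially designed regularizer. They also treat the entropy regularizer, but the amplification they prove there is at most $K$ from the uniform start. Our examples share their idea of a clock that changes the local geometry along the trajectory. Here the algorithm and the starting point are fixed, and only the data can be chosen.

Let $L(K,C)$ be the best Lipschitz constant of the layer that is valid for all batch sizes, from the uniform start. Theorems 3.3 and 3.5 give the following, with $f_1=f_2=1$.

| Classes | $L(K,C)$ |
|---|---|
| $K=2$ | $C+1$ |
| $K=3$ | $f_{C+4}-2$ |
| fixed $K\ge4$, $C\to\infty$ | $\rho_K^C\,C^{o(1)}$ |
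| $K\ge C+2$ | $2^{C+1}-1$ |

Here $\rho_K$ is the root in $(9/5,2)$ of
$$\rho^{K-1}(2-\rho)=3\rho-\rho^2-1. \tag{1.1}$$
The batches used to approach these values are enormous. Theorems 4.1 and 4.2 show that, for $K\le C$, order $C^2/\log C$ samples are necessary and sufficient for growth at some exponential rate.

Chapter 2 fixes notation and collects the needed background. Chapter 3 reduces backpropagation to a problem about rooted forests and solves it. Chapter 4 treats the batch size.

# Chapter 2. Background

## 2.1 The Layer and Its Derivative

Let $A$ be a $K\times N$ matrix of logits, with $K\ge2$, and put $F_{kn}=e^{A_{kn}}$. Starting from $\pi_k(0)=1/K$, define
$$Y_{kn}(t)=\frac{\pi_k(t)F_{kn}}{\sum_j\pi_j(t)F_{jn}},\qquad \pi_k(t+1)=\frac1N\sum_nY_{kn}(t).$$
We call $Y_{kn}$ the *share* of class $k$ in column $n$. For $C\ge1$, the layer is the map $A\mapsto Y(C)$. Write $\dot Y(C)$ for its derivative in a direction $H$, and set
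$$\Gamma_C(A)=\max_{|H_{kn}|\le1}\ \max_n\sum_k|\dot Y_{kn}(C)|,\qquad L(K,C)=\sup_{N,A}\Gamma_C(A).$$

Let $\operatorname{osc}v=\max v-\min v$. Call $H$ *admissible* if each column has oscillation at most 1. Adding a constant to a column of $A$ does not affect the layer. Hence $\Gamma_C(A)$ is twice the same maximum taken over admissible $H$. From now on, $H$ is admissible.

Let $u(t)$ be the derivative of $\log\pi(t)$ in the direction $H$, so $u(0)=0$. Define the row-stochastic matrices
$$W_{kn}(t)=\frac{Y_{kn}(t)}{N\pi_k(t+1)},\qquad P(t)=W(t)Y(t)^{\mathsf T}.$$
With unmarked quantities evaluated at time $t$, differentiation gives
$$\dot Y_{kn}=Y_{kn}\sum_jY_{jn}(u_k-u_j+H_{kn}-H_{jn}), \tag{2.1}$$
$$u_k(t+1)=\sum_{n,j}W_{kn}Y_{jn}(u_k-u_j+H_{kn}-H_{jn}). \tag{2.2}$$
Thus $u(t+1)=(I-P(t))u(t)+\xi(t)$ with $\|\xi(t)\|_\infty\le1$. A logarithmic linearization of this kind was used to study noise in tomography [BWT94].

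A random variable has mean absolute deviation at most half its range. So (2.1) implies
$$\Gamma_C(A)\le1+\max_H\operatorname{osc}u(C). \tag{2.3}$$

These formulas extend continuously to nonnegative $F$ with no zero row or column. Such matrices may therefore be used in lower bounds for $L$.

## 2.2 Two Estimates for Dynamic Responsibility

Put $\|v\|_\pi^2=\sum_k\pi_kv_k^2$ and $h_t=\|\sqrt{\pi(t+1)}-\sqrt{\pi(t)}\|_2$.

**Lemma 2.1.** *Let $v'=(I-P(t))v$ and $d=\|Y(t)^{\mathsf T}v\|_2$. Then*
$$\|v'\|_\infty\le\|v\|_\infty+d,\qquad 
\|v'\|_{\pi(t+1)}^2\le\big(\|v\|_{\pi(t)}+h_t\|v\|_\infty\big)^2-d^2/N.$$

*Proof.* The first bound holds because $W$ is stochastic. The stochastic matrix $P$ is self-adjoint for the weights $\pi(t+1)$, and $\langle v,Pv\rangle_{\pi(t+1)}=d^2/N$. Its spectrum therefore lies in $[0,1]$, so $(I-P)^2\preceq I-P$. Finally, the triangle inequality gives $\|v\|_{\pi(t+1)}\le\|v\|_{\pi(t)}+h_t\|v\|_\infty$. ∎

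Let $\hat\pi$ maximize $\ell(\pi)=\frac1N\sum_n\log\sum_k\pi_kF_{kn}$ on the simplex, and put $\Delta_t=\ell(\hat\pi)-\ell(\pi(t))$. We use the inequalities of Cover [Cov84] and of Csiszár and Tusnády [CT84]:
$$\mathrm{KL}(\pi(t+1)\|\pi(t))\le\Delta_t-\Delta_{t+1},$$
$$\Delta_t\le \mathrm{KL}(\hat\pi\|\pi(t))-\mathrm{KL}(\hat\pi\|\pi(t+1)).$$

**Lemma 2.2.** *We have $\sum_{t\ge0}(t+1)h_t^2\le\log K$. Moreover, some class $r$ satisfies $\pi_r(t)\ge K^{-K}$ for all $t$.*

*Proof.* Since $h_t^2\le\mathrm{KL}(\pi(t+1)\|\pi(t))$, the sum is at most $\sum_t\Delta_t\le\mathrm{KL}(\hat\pi\|\pi(0))\le\log K$. The second inequality above also gives $\sum_k\hat\pi_k\log(1/\pi_k(t))\le\log K$. Take $r$ with $\hat\pi_r\ge1/K$. ∎

## 2.3 Rooted Forests

A map $\phi$ from the classes to themselves is a *forest map* if its only cycles are fixed points, called *roots*. The edges $\{k,\phi(k)\}$, for $k$ not a root, form an undirected forest. Its matrix $\Phi$ acts by $(\Phi v)_k=v_{\phi(k)}$.

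Edmonds' description of the branching polytope takes the following form.

**Theorem 2.3** ([Edm67]). *A row-stochastic matrix $P$ is a convex combination of forest matrices if and only if*
$$\sum_{i,j\in S,\ i\ne j}P_{ij}\le|S|-1\quad\text{for every nonempty }S. \tag{2.4}$$

# Chapter 3. Backpropagation and Rooted Forests

In this chapter the classes are $0,\dots,m$, where $m=K-1$.

## 3.1 Reduction to Forests

**Lemma 3.1.** *For every positive column-stochastic $Y$, the associated matrix $P$ satisfies (2.4). Consequently $u(t+1)$ is a convex combination of vectors*
$$(I-\Phi)u(t)+\eta^\phi, \tag{3.1}$$
*where $\phi$ is a forest map, $\|\eta^\phi\|_\infty\le1$, and $\eta^\phi$ vanishes at the roots.*

*Proof.* A principal submatrix $P_S$ is a positive diagonal matrix times a Gram matrix, so its eigenvalues are nonnegative. Its trace is therefore at least its spectral radius, which is at least its smallest row sum. Thus its off-diagonal entries total at most the other $|S|-1$ row sums. This proves (2.4).

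Now write (2.2) as $u_k(t+1)=\sum_jP_{kj}(u_k-u_j+\eta_{kj})$, with $|\eta_{kj}|\le1$ and $\eta_{kk}=0$. Apply Theorem 2.3 and put $\eta^\phi_k=\eta_{k\phi(k)}$. ∎

Although $F$ is the same at every step, a single batch can produce any sequence of trees with a common root.

**Lemma 3.2 (Realization).** *Let $\phi_0,\dots,\phi_{C-1}$ be forest maps whose only root is $0$. Let $\|\eta(t)\|_\infty\le1$ and $\eta_0(t)=0$. Define*
$$w(0)=0,\qquad w(t+1)=(I-\Phi_t)w(t)+\eta(t).$$
*Then $L(K,C)\ge1+\operatorname{osc}w(C)$.*

*Proof.* Put $E_0=0$ and $E_{t+1}=E_t+5K(C-t)$. Define exponents by $e_0(t)=e_k(0)=0$ and
$$e_k(t+1)=E_{t+1}+2\operatorname{depth}_{\phi_t}(k)\qquad(k\ge1).$$
Thus $E_t\le e_k(t)\le E_t+2K-2$ for $k\ge1$.

Let $1/\varepsilon$ be a large integer. We specify columns together with masses. The multiplicity of a column is its mass divided by $\varepsilon^{E_C+2K}$. Unspecified entries of $F$ and $H$ are zero.

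- A *bulk* column has mass 1 and $F_0=1$.
- For $0\le t<C$ and $k\ge1$, column $(t,k)$ has mass $\varepsilon^{e_k(t+1)-1}$. With $j=\phi_t(k)$, it has $F_j=\varepsilon^{-e_j(t)}$, $F_k=\varepsilon^{1-e_k(t)}$ and $H_k=\eta_k(t)$. If $j\ne0$, it also has $F_0=\varepsilon$.
- A *probe* column has mass $\varepsilon^{E_C+2K}$. Choose $i\ne j$ with $w_i(C)-w_j(C)=\operatorname{osc}w(C)$. The probe has $F_i=\varepsilon^{-e_i(C)}$, $F_j=\varepsilon^{-e_j(C)}$ and $H_i=1$.

We claim that $\pi_k(t)/\pi_0(t)\sim\varepsilon^{e_k(t)}$ as $\varepsilon\to0$. This holds at $t=0$. Assume it at time $t$, and consider the mass that a class $k\ge1$ receives in the next update.

Column $(t,k)$ gives it $(1+o(1))\varepsilon^{e_k(t+1)}$. A column $(t,i)$ with $\phi_t(i)=k$ has total mass only $\varepsilon^{e_k(t+1)+1}$. The probe and the columns $(s,i)$ with $s>t$ also have mass $o(\varepsilon^{e_k(t+1)})$.

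In a column $(s,i)$ with $s<t$, comparison with class 0 bounds the share of $k$ by $O(\varepsilon^{e_k(t)-e_k(s)-1})$. Its contribution has exponent at least
$$E_{s+1}-E_s+E_t-2K\ge E_{t+1}+3K>e_k(t+1).$$
Class 0 receives $1+o(1)$. This proves the claim.

The same estimates show that row $k\ge1$ of $W(t)$ concentrates on the copies of column $(t,k)$, where the share of $\phi_t(k)$ tends to 1. Row 0 concentrates on the bulk. Hence (2.2) gives $u(t)\to w(t)$.

At time $C$, both shares in the probe tend to $1/2$. By (2.1), twice the $\ell_1$ norm of its derivative tends to $1+\operatorname{osc}w(C)$. ∎

## 3.2 The Cases $K=2$, $K=3$ and $K\ge C+2$

**Theorem 3.3.** *We have $L(2,C)=C+1$ and $L(3,C)=f_{C+4}-2$. For every $K$, $L(K,C)\le2^{C+1}-1$, with equality when $K\ge C+2$.*

*Proof.* For the upper bounds we use (2.3). All the quantities below are convex functions of $u$, so it suffices to check each step on the vectors (3.1). Put $U_t=1+\operatorname{osc}u(t)$. Every coordinate of (3.1) has absolute value at most $U_t$, and at least one is zero.

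*Two classes.* Here $U_{t+1}\le U_t+1$. Taking $\eta_1(t)=1$ in Lemma 3.2 gives equality.

*Three classes.* Give the edge $\{i,j\}$ the weight $|u_i(t)-u_j(t)|$, and let $V_t$ be 2 plus the largest weight of a spanning tree. Let $p\ge q\ge0$ and $0$ be the absolute coordinates of (3.1). Then $p\le U_t$ and $p+q\le V_t$. That vector has oscillation at most $p+q$ and spanning tree weights at most $2p+q$. Therefore
$$U_{t+1}\le V_t+1,\qquad V_{t+1}\le U_t+V_t+2.$$
From $(U_0,V_0)=(1,2)$ we obtain $U_t\le f_{t+4}-2$ and $V_t\le f_{t+5}-3$.

For the lower bound take $\eta(t)=(0,1,-1)$, so that $w_1\ge0\ge w_2$. At each step, attach the class with larger absolute value to 0, and attach the other class to it. The absolute values $p\ge q$ become $p+q+1$ and $p+1$. At time $t$ they are $f_{t+3}-2$ and $f_{t+2}-1$. Lemma 3.2 gives the result.

*General $K$.* We have $U_{t+1}\le2U_t+1$. For equality take $\phi_t(k)=k-1$ and $\eta_k(t)=(-1)^k$ for $k\ge1$. Induction gives $w_k(t)=(-1)^k(2^t-1)$ for $k\ge t$. Now compare classes $C$ and $C+1$. ∎

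## 3.3 The Growth Rate for Arbitrary $K$

Let $K\ge4$. The left side of (1.1) exceeds the right at $9/5$ and is smaller at 2, so there is a root $\rho$ between them. The argument below applies to any such root, which also shows that it is unique.

For $1\le r\le m$, put
$$d_r=\frac{1-(2-\rho)\rho^{r-1}}{\rho-1},\qquad D_r=d_1+\dots+d_r.$$
The $d_r$ decrease from $d_1=1$. They satisfy $\rho d_r=1+d_{r+1}$ for $r<m$, and (1.1) says that $\rho d_m=\rho-1=d_2$. Summing gives
$$\rho D_r=r-1+D_{r+1}\quad(r<m),\qquad \rho D_m=m-3+D_2+D_m. \tag{3.2}$$
Also $d_{m-1}=(2\rho-1)/\rho^2\ge3/4$ and $d_1+d_m\ge13/9$. Hence $D_r\ge0.72\,r$ for every $r$.

Let $Q_r(v)$ be the largest value of $\sum_{\{i,j\}\in G}|v_i-v_j|$ over forests $G$ with at most $r$ edges, *excluding spanning stars*. On the space $\{v:v_0=0\}$, define the norm
$$\|v\|_*=\max\Big\{\rho\|v\|_\infty,\ \max_{1\le r\le m}Q_r(v)/D_r\Big\}.$$
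It will serve as an extremal norm in the sense of joint spectral radius theory [Jun09].

**Lemma 3.4.** *If $0$ is a root of the forest map $\phi$ and $v_0=0$, then $\|(I-\Phi)v\|_*\le\rho\|v\|_*$.*

*Proof.* Let $\|v\|_*=1$ and $w=(I-\Phi)v$. Since $\|w\|_\infty\le Q_1(v)\le1$, it remains to show that $Q_r(w)\le\rho D_r$.

Suppose the forest of $\phi$ is not a spanning star. Let $S_r$ be the sum of the $r$ largest $|w_i|$. Then $S_r\le Q_r(v)\le D_r$. The weight of a forest $G$ under $w$ is at most $\sum_i\deg_G(i)|w_i|$.

If $G$ has $e$ edges, with $1\le e<m$, it touches at least $e+1$ vertices and has total degree $2e$. By (3.2), its weight is at most
$$S_{e+1}+(e-1)S_1\le\rho D_e.$$
If $G$ has $m$ edges and is not a star, the nonnegative numbers $\deg_G(i)-1$ sum to $m-1$, and each is at most $m-2$. Since $w_0=0$, its weight is at most
$$S_m+S_2+(m-3)S_1\le\rho D_m.$$

Now suppose the forest of $\phi$ is a spanning star. If its center is 0, then $w=v$. If its center is $j\ne0$, then $w$ is obtained by subtracting $v_j$ from all coordinates outside $\{0,j\}$. Hence
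$$Q_r(w)\le D_r+r/\rho\le\rho D_r,$$
because $\rho(\rho-1)D_r\ge1.44\cdot0.72\,r>r$. ∎

The forests in Lemma 3.1 need not have a common root. The next proof uses Lemma 2.2 to show that one class is close enough to being one.

**Theorem 3.5.** *For each $K\ge4$ there is a constant $c_K$ such that, for all $C\ge1$,*
$$\rho_K^C\le L(K,C)\le\rho_K^C\exp\big(c_K\sqrt{1+\log C}\big).$$

*Proof.* For the lower bound take $v=(0,d_1,-d_2,\dots,-d_m)$. Let $\phi(0)=\phi(2)=0$, $\phi(1)=2$, and $\phi(k)=1$ for $k\ge3$. Then
$$(I-\Phi)v=\rho\,(0,d_1,-d_m,-d_2,\dots,-d_{m-1}).$$
This is $\rho v$ with the nonzero classes relabeled, so the step can be repeated. Apply Lemma 3.2 with $\eta(0)=v$ and $\eta(t)=0$ afterwards. Since $\operatorname{osc}v=\rho$, we get $\operatorname{osc}w(C)=\rho^C$.

For the upper bound, give the label 0 to the class supplied by Lemma 2.2. Put
$$v(t)=u(t)-u_0(t)\mathbf 1,\qquad \nu_t=\|v(t)\|_*,\qquad \zeta_t=\|u(t)\|_{\pi(t)}.$$
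Since $\sum_k\pi_k(t)u_k(t)=0$, we have $\|u(t)\|_\infty\le\operatorname{osc}u(t)\le\nu_t$. Lemma 2.1 gives
$$\zeta_{t+1}\le\zeta_t+h_t\nu_t+1.$$

In (3.1) we may replace $u(t)$ by $v(t)$. Redefining $\phi(0)=0$ leaves a forest map and changes only coordinate 0. Also $|u_0(t+1)|\le K^{K/2}\zeta_{t+1}$. Lemma 3.4 therefore gives
$$\nu_{t+1}\le\rho\nu_t+c(1+\zeta_{t+1}),$$
with $c$ depending only on $K$.

Set $\beta=c/(\rho-1)$ and $V_t=\nu_t+\beta\zeta_t$. Then $V_0=0$ and
$$V_{t+1}\le\rho(1+\beta h_t)V_t+c+\rho\beta.$$
By Cauchy–Schwarz and Lemma 2.2, $\sum_{t<C}h_t\le\sqrt{(1+\log C)\log K}$. Iterating and applying (2.3) completes the proof. ∎

For example, $\rho_4=2\cos(\pi/7)\approx1.802$ and $\rho_5\approx1.921$. Equation (1.1) also gives $2-\rho_K\sim2^{1-K}$ as $K\to\infty$.

# Chapter 4. The Role of the Batch Size

## 4.1 An Upper Bound for Arbitrary $N$

**Theorem 4.1.** *There is an absolute constant $c$ such that every $K\times N$ matrix $A$ satisfies*
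$$\Gamma_C(A)\le\exp\big(c(NC\log K)^{1/3}\big).$$

*Proof.* Put $G=N\log K$, $\lambda_t=G^{1/3}(t+1)^{-2/3}$ and $\mu_t=N(1+1/\lambda_t)$. For a solution of $v(t+1)=(I-P(t))v(t)$ on $s\le t\le C$, define
$$V_t=\|v(t)\|_{\pi(t)}^2+\|v(t)\|_\infty^2/\mu_t.$$
Apply $(x+y)^2\le(1+\lambda_t)x^2+(1+1/\lambda_t)y^2$ to both bounds in Lemma 2.1. Since $\mu_{t+1}\ge\mu_t$, the terms in $d^2$ have a nonpositive sum. Thus
$$V_{t+1}\le\big(1+\lambda_t+N(1+1/\lambda_t)^2h_t^2\big)V_t
\le\exp\big(2\lambda_t+Nh_t^2/\lambda_t^2\big)V_t.$$

We have $\sum_{t<C}\lambda_t\le3(GC)^{1/3}$. Lemma 2.2 gives $\sum_{t<C}Nh_t^2/\lambda_t^2\le(GC)^{1/3}$. Consequently
$$\|v(C)\|_\infty^2\le2\mu_C\,e^{7(GC)^{1/3}}\|v(s)\|_\infty^2.$$
Apply this to each of the $C$ forcing terms $\xi(t)$ and use (2.3). The remaining factor is polynomial in $NC$ and is absorbed by increasing $c$. ∎

## 4.2 An Example at the Threshold

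When $F$ has rank $K$ and $\hat\pi$ is interior, define $\Gamma_\infty(A)$ like $\Gamma_C(A)$, with $\hat\pi$ in place of $\pi(C)$.

**Theorem 4.2.** *There are absolute constants $c_1,c_2>0$ with the following property. For all sufficiently large $C$, there is a $K\times N$ matrix $A$ with*
$$K\le C,\qquad N\le c_1C^2/\log C,\qquad |A_{kn}|\le20\log C,$$
*such that $F$ has rank $K$, the maximizer $\hat\pi$ is unique and interior, and*
$$\Gamma_C(A)\ge e^{c_2C},\qquad \Gamma_\infty(A)\le8N+1.$$

In the example, a slow transfer of mass between large classes first suppresses a sequence of small classes and then lets them recover. They return one per step. Each inherits the perturbations of two earlier ones, which produces an exponentially growing recurrence.

*Proof.* We choose an absolute constant $B>1$, then a large constant $\Lambda$, and then take $C$ large. Implied constants never depend on $\Lambda$ or $C$. They may depend on $B$ unless called absolute. Set
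$$\varepsilon=1/\Lambda,\qquad J=\lfloor\varepsilon C\rfloor,\qquad T=C-J,$$
$$q=\lceil C^{1/4}\rceil,\qquad \theta=q^{-2/T},\qquad M=\lceil\Lambda^{21}C^2/\log C\rceil.$$

**Step 1: the matrix.** The classes are *anchors* $a_1,\dots,a_q,b$ and *relays* $1,\dots,J$. There are three kinds of columns.

- Each of $M$ *bulk* columns has entry $\theta$ for every $a_i$ and entry 1 for $b$.
- Each $a_i$ has one *private* column, in which its entry is 1.
- The *relay columns*, numbered $-2,\dots,J$, have entry $\Lambda^{20}/M$ for every $a_i$ and $1/M$ for $b$.

For parameters $\gamma_k\in[1/B,B]$, the relays have entries
$$F_{k,k}=\gamma_k\Lambda^6,\qquad F_{k,k-1}=\gamma_k\Lambda^8,\qquad F_{k,k-3}=\gamma_k\Lambda^{10},$$
together with one extra entry $F_{1,-1}=\gamma_1\Lambda^9$. All remaining entries equal $C^{-20}$. The required bounds on $K$, $N$ and $A$ hold.

Put $x(0)=\mathbf 1$ and $x(t)=N\pi(t)$ for $t\ge1$. The iteration becomes
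$$x_k(t+1)=g_k(t)x_k(t),\qquad g_k=\sum_n\frac{F_{kn}}{p_n},\qquad p_n=\sum_kF_{kn}x_k.$$
Call $F_{kn}x_k$ the *bid* of class $k$ in column $n$. A class, or the group of anchors, *holds* a column if its share is $1-O(\varepsilon)$.

**Step 2: an auxiliary iteration.** For relay $k$ and $t\ge1$, define
$$I_k(t)=\begin{cases}
[1/2,\,5]&t=1\text{ or }t>T+k,\\
[0,\,\Lambda^{-8(t-1)}]&2\le t\le T/2,\\
[0,\,\Lambda^{-11-8\max(T-t,0)}]&T/2<t<T+k,\\
\{\Lambda^{-5}\}&t=T+k.
\end{cases}$$
Modify the iteration by using the nearest point of $I_k(t)$ in place of $x_k(t)$ when computing bids and $p_n$. We study this auxiliary iteration for arbitrary $\gamma$. Step 3 chooses $\gamma$ so that the modification has no effect.

Let $x_a=\sum_ix_{a_i}$. By symmetry its summands are equal. A direct induction gives $p_n\ge1/2$ and $x_{a_i}\ge1/2$ at all times, and $M/2\le x_a+x_b\le2M$ for $t\ge1$. Every $g_k$ is at least a constant times $\Lambda^{-10}$. The entries $C^{-20}$ thus supply only a fraction $O(C^{-10})$ of any $p_n$ or $g_k$. We include them in the error terms.

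Let $r_t=x_a(t)/x_b(t)$, so $r_0=q$. The bulk alone would multiply $r_t$ by $\theta$. Relative to the bulk, the relay columns contribute
$$O(J\Lambda^{20}/M)=O(\varepsilon^2\log C/C) \tag{4.1}$$
to each anchor. While $r_t\ge q^{-2}$, the private columns contribute $O(q^3/M)$, which is smaller. Induction gives
$$\log r_t=\big(1-2t/T+O(\varepsilon^2)\big)\log q\qquad(t\le C).$$

The total anchor bid in a relay column is $\beta_t=(\Lambda^{20}x_a+x_b)/M$. With absolute constants, it satisfies
$$\beta_t\asymp\Lambda^{20}\quad(1\le t\le T/2-J),\qquad
\beta_t\asymp1\quad(T/2+J\le t\le C), \tag{4.2}$$
and it lies between these orders at the intermediate times.

Let $y_t$ be the largest total share of the relays in a relay column. For $1\le t\le T$, the intervals $I_k(t)$ and (4.2) give
$$y_t=O\big(\varepsilon2^{-\min(t,T-t)}+C^{-10}\big),\qquad
g_k(t)\asymp\gamma_k\Lambda^{10}/\beta_t. \tag{4.3}$$
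The constants in the second estimate are absolute once $\Lambda$ is large in terms of $B$.

Now consider $t=T+\tau$, with $1\le\tau\le J$. Relays $k>\tau$ bid $O(\varepsilon)$. The other bids in column $j$ have the following orders, written as exponents of $\Lambda$. The anchors have exponent 0.

| Bidder $k$ | $j$ | $j+1$ | $j+3$ | relay 1 in column $-1$ |
|---|---|---|---|---|
| $k=\tau$ | 1 | 3 | 5 | 4 |
| $k<\tau$ | 6 | 8 | 10 | 9 |

These exponents are distinct, so every relay column has a holder. Relay $k$ holds column $k$ when $\tau=k$, and column $k-3$ when $\tau>k$. It also holds column $k-3$ at $t=0$, so $x_k(1)\in[1/2,5]$.

For $k>\tau$, the contributions to $g_k$ have the following exponents.

| Time | Column $k-3$ | Column $k-1$ | Column $k$ | Holder of the dominant column |
|---|---|---|---|---|
| $\tau\le k-4$ | **10** | 8 | 6 | anchors |
| $\tau=k-3$ | **9** | 8 | 6 | relay $\tau$ |
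| $\tau=k-2$ | $\le7$ | **8** | 6 | anchors |
| $\tau=k-1$ | $\le6$ | **7** | 6 | relay $\tau$ |

The extra entry makes the last row valid for $k=2$. In particular $\Lambda^6\le g_k\le\Lambda^{11}$, and row $k$ of $W$ puts weight $1-O(\varepsilon)$ on the dominant column.

**Step 3: choosing the parameters.** In the product of the factors (4.3), the two ranges in (4.2) contribute opposite powers of $\Lambda$. Hence
$$\log\big(\Lambda^5x_k(T+k)\big)=T\log\gamma_k+O(T+J\log\Lambda)=T(\log\gamma_k+O(1)),$$
with absolute constants. Fix $B$ so that this is negative when $\gamma_k=1/B$ and positive when $\gamma_k=B$, whatever the other parameters are.

The Poincaré–Miranda theorem [Kul97] states that a continuous map from a box in $\mathbb R^J$ to $\mathbb R^J$ has a zero if each coordinate has opposite signs on the corresponding pair of faces. We may therefore choose $\gamma$ with $x_k(T+k)=\Lambda^{-5}$ for every $k$.

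We check that $x_k(t)\in I_k(t)$ at the remaining times.

- For $2\le t\le T/2$, (4.2) and (4.3) show that $g_k(1),\dots,g_k(t-1)$ have geometric mean at most $\Lambda^{-9}$. Indeed, only a fraction $O(\varepsilon)$ of these times are intermediate. Now use $x_k(1)\le5$.
- For $T<t<T+k$, work backward from $T+k$ using $g_k\ge\Lambda^6$.
- For $T/2<t\le T$, the factors $g_k(t),\dots,g_k(T)$ similarly have geometric mean at least $\Lambda^9$. Work backward from $x_k(T+1)\le\Lambda^{-5}$.
- For $t\ge T+k$, suppose $x_k(t)\in I_k(t)$. Then $x_k(t+1)$ is the sum of the shares of relay $k$. It holds a column and has at most four nonnegligible entries, so $x_k(t+1)\in[1/2,5]$.

The auxiliary iteration is thus the true iteration through time $C$.

**Step 4: the derivative through time $T+1$.** Let $H$ equal 1 in the row of relay 1 and 0 elsewhere. Let $\mathbf e$ be the coordinate vector of that relay. Put $z(t)=u(t)+\mathbf e$ and $Z_t=\|z(t)\|_\infty$. By (2.2),
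$$z(t+1)=(I-P(t))z(t)+\mathbf e,\qquad Z_0=1,\quad Z_1\le2.$$

All the $a_i$ have the same coordinate $z_a$. Put $\alpha_t=|z_a(t)|+|z_b(t)|$, so $\alpha_0=0$. Merge the rows $a_i$ of $Y$ into one row $a$. Apart from terms involving relays, the new anchor coordinates are $P_{ab}(z_a-z_b)$ and $P_{ba}(z_b-z_a)$. Lemma 3.1 gives $P_{ab}+P_{ba}\le1$. By (4.1),
$$\alpha_{t+1}\le\alpha_t+O(\kappa_tZ_t),\qquad \kappa_t=y_t\frac{\log C}{C}+C^{-10}. \tag{4.4}$$
For a relay $k$ and $1\le t\le T$,
$$z_k(t+1)=z_k(t)+\mathbf e_k+O\big(\alpha_t+(y_t+C^{-10})Z_t\big). \tag{4.5}$$

Suppose $1\le t\le T$ and $Z_s\le2s+1$ for all $s\le t$. For these $s$,
$$(2s+1)(t+1-s)\le2(t+1)\big(1+\min(s,T-s)\big).$$
Summing (4.4) twice, with (4.3) and $y_0\le1$, therefore gives
$$\sum_{s\le t+1}\alpha_s=O(t\log C/C)=O(\varepsilon t).$$
Now (4.5) gives $z(t+1)=z(1)+t\mathbf e+O(\varepsilon t)$ in the maximum norm. This closes the induction and proves
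$$z(T+1)=T\mathbf e+O(\varepsilon T). \tag{4.6}$$

**Step 5: amplification.** Put $s_\tau=z_\tau(T+\tau)$, and let $t=T+\tau<C$. For $k>\tau$, the second table gives
$$z_k(t+1)=z_k(t)-s_\tau\mathbf 1_{\{k-\tau=1\text{ or }3\}}+O(\alpha_t+\varepsilon Z_t). \tag{4.7}$$
For $k\le\tau$, we have $x_k(t+1)\ge1/2$. Every relay column has a holder, so
$$1-P_{kk}=\frac{\sum_nY_{kn}(1-Y_{kn})}{x_k(t+1)}=O(\varepsilon).$$
These relays therefore satisfy $z_k(t+1)=\mathbf e_k+O(\varepsilon Z_t)$.

Set $\sigma_i=(-1)^{i-1}s_i$ for $i\ge1$, and $\sigma_i=0$ for $i\le0$. We prove by induction that $Z_{T+i}\le3\sigma_i$ and
$$\frac{\sigma_i}{\sigma_{i-1}}\in
\begin{cases}[0.99,\,1.01]&i=2,3,\\ [1.2,\,2.1]&i\ge4.\end{cases}$$
The case $i=1$ follows from (4.6).

Assume the claim through $\tau$. Then $\sum_{j\le i}\sigma_j=O(\sigma_i)$ for every $i\le\tau$. Equations (4.4) and (4.6) give $\alpha_{T+i},\alpha_{T+i+1}=O(\varepsilon\sigma_i)$. Summing (4.7), for $k>\tau$ we find
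$$z_k(T+\tau+1)=-\sum_{\substack{i\in\{k-1,k-3\}\\1\le i\le\tau}}s_i+O(\varepsilon\sigma_\tau).$$
All other coordinates are $O(\varepsilon\sigma_\tau)$, since $\varepsilon T\ge1$. In particular,
$$\sigma_{\tau+1}=\sigma_\tau+\sigma_{\tau-2}+O(\varepsilon\sigma_\tau).$$
For $\tau\ge3$ we have $\sigma_{\tau-2}/\sigma_\tau\in[2.1^{-2},0.99^{-2}]$. The ratio bounds follow for large $\Lambda$, and so does $Z_{T+\tau+1}\le2.1\sigma_\tau\le3\sigma_{\tau+1}$.

At time $C=T+J$, relay $J$ holds column $J$, and the anchors have total share $\asymp\varepsilon$ there. By (2.1), the logarithmic derivative of each anchor share is $-s_J+O(\varepsilon\sigma_J)$. Hence $\Gamma_C(A)$ is at least a constant times $\varepsilon T\,1.2^J$. For large $C$ this exceeds $e^{c_2C}$, with $c_2=(\log1.2)/(2\Lambda)$.

**Step 6: the fixed point.** Let $\hat\pi$ be any maximizer, and evaluate all quantities at $x=N\hat\pi$. The optimality conditions are $g_k\le1$ and $x_k=\sum_nY_{kn}$. They imply $p_n\ge\max_kF_{kn}\ge1$ for every column, and $p_n\ge M$ for bulk columns.

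Every relay therefore has mass at most 5, and $x_a\le\theta x_a+q+J+3$. Since $1-\theta\asymp\log C/C$, this gives $x_a=O(\Lambda^{-22}M)$.

It follows that $b$ holds the bulk and each $a_i$ holds its private column. Relay $k$ holds column $k-3$, because $p_{k-3}\ge\gamma_k\Lambda^{10}$ while the other bids total $O(\Lambda^9)$. Every class holds a column, so $\hat\pi$ is interior and
$$\|Y^{\mathsf T}v\|_\infty\ge\tfrac12\|v\|_\infty\quad\text{for all }v.$$
Thus $Y$ and $F$ have rank $K$. The likelihood is strictly concave, so $\hat\pi$ is unique, and $P$ is invertible.

By the implicit function theorem and (2.2), the derivative $\hat u$ of $\log\hat\pi$ solves $P\hat u=\xi$ with $\|\xi\|_\infty\le1$. Then
$$\frac{\|\hat u\|_\infty^2}{4N}\le\frac{\|Y^{\mathsf T}\hat u\|_2^2}{N}
=\langle\hat u,\xi\rangle_{\hat\pi}\le\|\hat u\|_\infty.$$
So $\|\hat u\|_\infty\le4N$, and the argument for (2.3) gives $\Gamma_\infty(A)\le8N+1$. ∎

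**Remark 4.3.** The dimensions in Theorem 4.2 are polynomial in $C$. The exponential lower bound therefore holds for any choice of entrywise $\ell_p$ norms on the input and output, including Euclidean norms.

## 4.3 Summary of Conclusions

From uniform weights, and with no limit on the batch size, the worst-case derivative of responsible softmax grows linearly in $C$ for two classes. For every larger number of classes it grows exponentially, at the rates found in Chapter 3.

If $K$ is polynomial in $C$ and $N=o(C^2/\log C)$, Theorem 4.1 bounds the derivative by $e^{o(C)}$. Theorem 4.2 shows that this condition on $N$ cannot be weakened to $O(C^2/\log C)$. That remains true under Coatney's hypotheses of full rank and an interior fixed point, and with a polynomial bound on the limiting derivative.

These are worst-case results, and the constants in Theorem 4.2 are large. They do not establish instability on typical training batches. The exact growth when $C$ is much larger than $\sqrt{N\log K}$ is not determined here.
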